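# A Short Convergence Proof for a Safeguarded Parallel Hybrid Bregman Subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bokodisa, Jolaoso and Aphane stated a strong convergence theorem for a parallel hybrid method for pseudomonotone equilibrium and fixed point problems in reflexive Banach spaces. As printed, it is false: a large first stepsize can produce the wrong limit, and norm continuity of the bifunctions is insufficient in infinite dimensions. We add one stepsize test, which uses no Lipschitz-like constant, and give a short, self-contained proof of the full conclusion. The Bregman function is assumed uniformly Fréchet differentiable and totally convex on bounded sets. The bifunctions are of Bregman–Lipschitz type, weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. The mappings are Bregman relatively nonexpansive, a common solution exists, and the subproblems are solvable. Under the same assumptions, we determine exactly which runs of the unmodified method satisfy the conclusion.

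**Keywords:** equilibrium problem; pseudomonotone bifunction; fixed point; Bregman distance; hybrid projection method

**MSC:** 47J25; 49J40; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. The equilibrium problem [1] for a bifunction $g$ asks for $p\in C$ with
$$g(p,v)\ge 0\qquad\text{for all } v\in C.$$
Its solution set is written $EP(g)$, and the fixed point set of a mapping $T$ is written $F(T)$. Given bifunctions $g_1,\dots,g_N$ and mappings $T_1,\dots,T_M$, we seek the point of
$$Sol=\bigcap_{i=1}^N EP(g_i)\cap\bigcap_{j=1}^M F(T_j)$$
that is nearest to a given $x_0$ in a Bregman distance $D_f$.

In Hilbert spaces, Tada and Takahashi [2] treated one monotone bifunction and one nonexpansive mapping by a hybrid projection method. Anh [3] reached pseudomonotone bifunctions by means of an extragradient step. Hieu, Muu and Anh [4] handled finite families in parallel, assuming weak continuity of the bifunctions. Eskandani, Raeisi and Rassias [5] carried the extragradient step over to Bregman distances. The stepsizes in [3–5] are restricted in terms of Lipschitz-like constants.

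To remove this restriction, Bokodisa, Jolaoso and Aphane [6] combined the scheme of [4] with the half-space device of [7] and an adaptive stepsize of the kind used in [8]. Their Theorem 1 asserts strong convergence to $\mathrm{Proj}^f_{Sol}(x_0)$ for every initial stepsize.

**That theorem cannot be proved as printed.** Apart from misprints, listed after Algorithm 1, there are two obstructions.

- The stepsize is adjusted only after it has been used, so one long step can permanently cut off the desired point. This happens already in $\mathbb R$ (Example 1).
- The continuity assumption on $g_i(\cdot,v)$ is applied in [6] along a weakly convergent sequence. If it means norm continuity, the conclusion fails in $\ell^2$ even when the stepsizes cause no trouble (Example 2).

We therefore assume weak upper semicontinuity, and we test each stepsize before using it, in the manner of Khobotov [9]. Under the assumptions of Sections 2 and 3, Theorem 1 below gives the whole conclusion of [6], for every initial stepsize and without knowledge of the Lipschitz-like constants. Theorem 2 gives a necessary and sufficient condition for the same conclusion when the test is omitted.

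The frame of the proof is the classical one for hybrid methods [10–12], and the closest earlier argument is the Hilbert space proof in [4]. Three things make ours shorter.

1. The fixed point step is handled by an exact identity, the Bregman bias–variance decomposition (see [13]). It replaces the conjugate $f^*$ and its modulus of uniform convexity, which are used in [6] and in later Bregman analyses such as [14,15].
2. We keep a free test point in the extragradient inequality, as in Nemirovski's prox-method [16]. One inequality then gives the descent estimate and also identifies weak limits as equilibria. The second pass through the optimality conditions in [4,6,14] disappears.
3. A single weak cluster point yields norm convergence, together with existence and uniqueness of the nearest solution. We need neither convexity of $Sol$ nor the Kadec–Klee argument of [4].

Beyond weak compactness and elementary convex analysis, everything used is proved below. Theorem 2 and the examples are not needed for Theorem 1.

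## 2. Preliminaries

Let $f:E\to\mathbb R$ be convex and Fréchet differentiable, and write
$$D(v,x)=D_f(v,x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle .$$
The function $D(\cdot,x)$ is convex and continuous, hence weakly lower semicontinuous. Expanding the definition gives the three point identity
$$D(v,y)+D(y,x)-D(v,x)=\langle\nabla f(x)-\nabla f(y),v-y\rangle. \tag{1}$$
We assume that $f$ is uniformly Fréchet differentiable and totally convex on bounded sets. That is, for each bounded $B\subset E$:

- **F1.** $\sup\{D(v,x):x\in B,\ \|v-x\|\le t\}=o(t)$ as $t\downarrow0$.
- **F2.** $\nu_B(t):=\inf\{D(v,x):x\in B,\ \|v-x\|=t\}>0$ for every $t>0$.

Convexity of $D(\cdot,x)$ gives
$$D(v,x)\ge \frac{\nu_B(t)}{t}\,\|v-x\|\qquad (x\in B,\ \|v-x\|\ge t). \tag{2}$$
So $D(\cdot,x)$ has bounded sublevel sets and attains its minimum on every nonempty closed convex set $K$. The minimizer, unique by (3) below, is the Bregman projection $\mathrm{Proj}^f_K(x)$. We use the same notation for any set on which the minimizer exists and is unique.

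The next two lemmas are known in essence; see [17,18] for the first and [19] for the second. We write $v_n\approx x_n$ when $\|v_n-x_n\|\to0$.

**Lemma 1.** *Let $\{x_n\}$ be bounded and $\{v_n\}$ arbitrary. Then*
$$v_n\approx x_n\iff D(v_n,x_n)\to0\iff D(x_n,v_n)\to0,$$
*and in that case $D(s,v_n)-D(s,x_n)\to0$ for each $s\in E$.*

**Proof.** Suppose $\|v_n-x_n\|\ge t>0$ along a subsequence, and let $m_n\in[x_n,v_n]$ lie at distance $t$ from $x_n$. By (1) and the monotonicity of $\nabla f$, we have $D(v_n,x_n)\ge D(m_n,x_n)$ and $D(x_n,v_n)\ge D(x_n,m_n)$. By F2, neither distance tends to $0$.

Conversely, if $t_n=\|v_n-x_n\|\to0$, both distances tend to $0$ by F1. For $\|h\|\le t_n$, (1) and F1 give
$$\langle\nabla f(v_n)-\nabla f(x_n),h\rangle\le D(v_n+h,x_n)=o(t_n)$$
uniformly in $h$. Hence $\|\nabla f(v_n)-\nabla f(x_n)\|\to0$, and the last claim follows from (1). □

**Lemma 2.** *Let $\varphi:E\to\mathbb R$ be convex and lower semicontinuous, and let $y$ minimize $\varphi+D(\cdot,x)$ on a closed convex set $K$. There is $w\in\partial\varphi(y)$ such that*
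$$K\subset H:=\{v\in E:\langle\nabla f(x)-w-\nabla f(y),v-y\rangle\le0\}.$$
*For any such $w$,*
$$\varphi(y)+D(y,x)+D(v,y)\le\varphi(v)+D(v,x)\qquad(v\in H). \tag{3}$$

**Proof.** Both functions are finite, convex and continuous. The subdifferential sum rule therefore gives $0\in\partial\varphi(y)+\nabla f(y)-\nabla f(x)+N_K(y)$, where $N_K$ is the normal cone. This is the first claim. For $v\in H$,
$$\varphi(v)-\varphi(y)\ge\langle w,v-y\rangle\ge\langle\nabla f(x)-\nabla f(y),v-y\rangle,$$
and (1) turns this into (3). □

**Definition 1.** A mapping $T:E\to E$ is *Bregman relatively nonexpansive* if $D(s,Tx)\le D(s,x)$ for all $s\in F(T)$ and $x\in E$, and if $v_n\rightharpoonup p$ together with $Tv_n\approx v_n$ implies $p\in F(T)$.

Each bifunction $g:E\times E\to\mathbb R$ is assumed to satisfy:

- **A1.** For $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **A2.** There is $c>0$ with $g(x,z)-g(x,y)-g(y,z)\le c\,[D(y,x)+D(z,y)]$ for all $x,y,z\in E$.
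- **A3.** $g(x,x)=0$ for $x\in C$.
- **A4.** $g(\cdot,v)$ is weakly sequentially upper semicontinuous on $C$ for each $v\in C$.
- **A5.** $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in E$.

For a finite family, one constant $c$ serves for all members. Conditions A2 and A5 are read on $E$, where the bifunctions of [6, Theorem 1] are defined, because the iterates can leave $C$.

## 3. Results

Throughout this section, $f$ satisfies F1–F2, the bifunctions $g_1,\dots,g_N$ satisfy A1–A5, the mappings $T_1,\dots,T_M$ are Bregman relatively nonexpansive, and $Sol\ne\emptyset$. The weights $\alpha_n\in[0,1]$ satisfy $\limsup\alpha_n<1$.

As in [6], the programs in Step 1 below are taken to be solvable. This is automatic if $f(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, since their objectives are then coercive.

---

**Algorithm 1**

**Step 0.** Choose $x_0\in E$, $\lambda_0=\bar\lambda>0$ and $0<\mu<\sigma<1$. Put $n=0$.

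**Step 1.** For $i=1,\dots,N$, compute
$$y_n^i=\operatorname*{argmin}_{v\in C}\{\lambda_ng_i(x_n,v)+D(v,x_n)\},\qquad z_n^i=\operatorname*{argmin}_{v\in H_n^i}\{\lambda_ng_i(y_n^i,v)+D(v,x_n)\}.$$
Here $H_n^i=\{v:\langle\nabla f(x_n)-\lambda_nw_n^i-\nabla f(y_n^i),v-y_n^i\rangle\le0\}$, and $w_n^i\in\partial g_i(x_n,\cdot)(y_n^i)$ is chosen by Lemma 2 so that $C\subset H_n^i$. Put
$$S_n^i=D(y_n^i,x_n)+D(z_n^i,y_n^i),\qquad \Delta_n^i=g_i(x_n,z_n^i)-g_i(x_n,y_n^i)-g_i(y_n^i,z_n^i),$$
$$\lambda^+=\min\big(\{\bar\lambda\}\cup\{\mu S_n^i/\Delta_n^i:\Delta_n^i>0\}\big).$$

**Safeguard.** Test whether
$$\lambda_n\Delta_n^i\le\sigma S_n^i\qquad(i=1,\dots,N). \tag{4}$$
If not, replace $\lambda_n$ by $\lambda^+$ and repeat Step 1.

**Step 2.** Choose $i_n$ maximizing $D(x_n,z_n^i)$, and put $\bar z_n=z_n^{i_n}$.

**Step 3.** For $j=1,\dots,M$, define $u_n^j$ by
$$\nabla f(u_n^j)=\alpha_n\nabla f(\bar z_n)+(1-\alpha_n)\nabla f(T_j\bar z_n).$$
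Let $\bar u_n$ be one of the $u_n^j$ that maximizes $D(x_n,u_n^j)$.

**Step 4.** Form the closed convex sets
$$C_n=\{v:D(v,\bar u_n)\le D(v,x_n)\},\qquad Q_n=\{v:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\}.$$

**Step 5.** Put $x_{n+1}=\mathrm{Proj}^f_{C_n\cap Q_n}(x_0)$ and $\lambda_{n+1}=\lambda^+$. Increase $n$ and return to Step 1.

---

We call Algorithm 1 without the safeguard the *original method*. It is the method of [6], with the following readings.

(i) In [6], the programs are printed with $D_f(x_n,v)$, and $Q_n$ is printed with the gradients on the other factor. We use the forms that make the programs convex and $Q_n$ a half-space, as the text of [6] says they are. The two versions agree for $f=\frac12\|\cdot\|^2$ in a Hilbert space.

(ii) The inclusion $C\subset H_n^i$ is used tacitly in [6]. The quotients in $\lambda^+$ are taken only where the denominator is positive.

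(iii) The point $u_n^j$ is the unique minimizer of $\alpha_nD(\cdot,\bar z_n)+(1-\alpha_n)D(\cdot,T_j\bar z_n)$, which exists by (2). For Legendre $f$, it is the point written with $\nabla f^*$ in [6].

**Lemma 3.** *All stepsizes lie in $[\lambda_*,\bar\lambda]$, where $\lambda_*=\min\{\bar\lambda,\mu/c\}$. With or without the safeguard, the number of consecutive failures of (4) is bounded.*

**Proof.** By A2, $\Delta_n^i\le cS_n^i$, so $\lambda_*\le\lambda^+\le\bar\lambda$. If (4) fails for some $i$, the next stepsize is $\lambda^+\le\mu S_n^i/\Delta_n^i<(\mu/\sigma)\lambda_n$. Since $\mu/\sigma<1$, this can happen only a bounded number of times in a row. □

**Lemma 4.** *If (4) holds at index $n$, then for all $v\in C$, $s\in Sol$ and all $i,j$,*
$$D(v,z_n^i)+(1-\sigma)S_n^i\le D(v,x_n)+\lambda_ng_i(y_n^i,v), \tag{5}$$
$$D(s,u_n^j)+(1-\alpha_n)D(u_n^j,T_j\bar z_n)+(1-\sigma)S_n^{i_n}\le D(s,x_n). \tag{6}$$

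**Proof.** We drop the indices. Apply (3) to the first program at the point $z\in H$, and to the second at $v\in C\subset H$:
$$\lambda g(x,y)+D(y,x)+D(z,y)\le\lambda g(x,z)+D(z,x),$$
$$\lambda g(y,z)+D(z,x)+D(v,z)\le\lambda g(y,v)+D(v,x).$$
The sum is $D(v,z)+S-\lambda\Delta\le D(v,x)+\lambda g(y,v)$, and (4) gives (5).

Next, average (1) for the triples $(s,u,\bar z)$ and $(s,u,T\bar z)$ with weights $\alpha$ and $1-\alpha$. The right sides cancel by the definition of $u$, so
$$D(s,u)+\alpha D(u,\bar z)+(1-\alpha)D(u,T\bar z)=\alpha D(s,\bar z)+(1-\alpha)D(s,T\bar z)\le D(s,\bar z).$$
Since $g(y,s)\le0$ by A1, adding (5) with $v=s$ and $i=i_n$ gives (6). □

**Theorem 1.** *Let $E$ be a real reflexive Banach space and $C\subset E$ nonempty, closed and convex. Suppose that $f$ satisfies F1–F2, each $g_i$ satisfies A1–A5, each $T_j$ is Bregman relatively nonexpansive, $Sol\neq\emptyset$, $\limsup\alpha_n<1$, and the programs in Step 1 are solvable. Then Algorithm 1 is well defined, the projection $x^*=\mathrm{Proj}^f_{Sol}(x_0)$ exists, and $\{x_n\}$, $\{y_n^i\}$, $\{z_n^i\}$ converge strongly to $x^*$.*

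**Proof.** *(a) The iterates exist and are bounded.* By Lemma 3, the safeguard terminates at every $n$. Put $d_n=D(x_n,x_0)$. By (1),
$$Q_n=\{v:D(v,x_n)+d_n\le D(v,x_0)\}.$$
We have $Q_0=E$. If $Sol\subset Q_n$, then $Sol\subset C_n\cap Q_n$ by (6). So $x_{n+1}$ exists, and Lemma 2 with $\varphi=0$ gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, $Q_n$ contains both $Sol$ and $x_{n+1}$ for every $n$. That is,
$$D(s,x_n)+d_n\le D(s,x_0)\quad(s\in Sol),\qquad D(x_{n+1},x_n)+d_n\le d_{n+1}. \tag{7}$$
Hence $d_n$ increases to a finite limit $d$, the sequence $\{x_n\}$ is bounded by (2), and $D(x_{n+1},x_n)\to0$.

*(b) All auxiliary points approach $x_n$.* We use Lemma 1 repeatedly. Since $x_{n+1}\in C_n$, we have $D(x_{n+1},\bar u_n)\le D(x_{n+1},x_n)\to0$, so $\bar u_n\approx x_{n+1}\approx x_n$. By the choice of $\bar u_n$, it follows that $u_n^j\approx x_n$ for all $j$.

Fix $s\in Sol$. Then $D(s,x_n)-D(s,u_n^j)\to0$, so (6) forces $S_n^{i_n}\to0$ and $D(u_n^j,T_j\bar z_n)\to0$. Thus
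$$\bar z_n\approx y_n^{i_n}\approx x_n\approx u_n^j\approx T_j\bar z_n .$$
By the choice of $\bar z_n$, we get $z_n^i\approx x_n$ for all $i$. Now (5) with $v=s$ gives $S_n^i\to0$, so $y_n^i\approx x_n$.

*(c) Weak cluster points are solutions.* Let $x_{n_k}\rightharpoonup p$. By (b), $\bar z_{n_k}\rightharpoonup p$ and $T_j\bar z_n\approx\bar z_n$, so $p\in F(T_j)$ for each $j$. Also $y_{n_k}^i\rightharpoonup p$, so $p\in C$. For $v\in C$, (5) and Lemmas 1 and 3 give
$$g_i(y_n^i,v)\ge\frac{D(v,z_n^i)-D(v,x_n)}{\lambda_n}\longrightarrow0. \tag{8}$$
By A4, $g_i(p,v)\ge0$. Hence $p\in Sol$.

*(d) Strong convergence.* By reflexivity, a weak cluster point $p$ exists, and $D(p,x_0)\le d$ by weak lower semicontinuity. Taking $s=p$ in (7) gives
$$D(p,x_n)\le d-d_n\to0.$$
So $x_n\to p$, and $y_n^i,z_n^i\to p$ by (b). Finally, for any $s\in Sol$, letting $n\to\infty$ in (7) gives $D(s,p)+D(p,x_0)\le D(s,x_0)$. Thus $p$ is the unique minimizer of $D(\cdot,x_0)$ on $Sol$. □

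**Remark 1.** Condition A4 enters only after (8). Norm continuity of $g_i(\cdot,v)$ on $C$ implies A4 when $E$ is finite-dimensional.

Norm continuity also suffices when $g_i$ is monotone on $C$, by Minty's argument. In that case (8) and A5 give $g_i(v,p)\le0$ for all $v\in C$. For $v_t=p+t(v-p)$ with $0<t\le1$, A3 and A5 then give $0=g_i(v_t,v_t)\le t\,g_i(v_t,v)$. Divide by $t$ and let $t\downarrow0$.

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusion holds for every run of the original method that satisfies (4) for all $n$ with some fixed $\sigma<1$. In particular, it holds for every run if $c\bar\lambda<1$.*

**Proof.** Increase $\sigma$ if necessary so that $\mu<\sigma<1$. The safeguard then never acts. If $c\bar\lambda<1$, A2 gives (4) with $\sigma=c\bar\lambda$. □

Inequality (4) is what the last step of the proof of [6, Lemma 9] takes for granted. The next result decides all remaining runs of the original method.

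**Theorem 2.** *Under the assumptions of Theorem 1, consider a run of the original method in which $C_n\cap Q_n\neq\emptyset$ for all $n$. Then $\{x_n\}$, $\{y_n^i\}$, $\{z_n^i\}$ converge strongly to $x^*$ if and only if*
$$D(x_n,x_0)\le D(x^*,x_0)\qquad\text{for all }n. \tag{9}$$

**Proof.** The second inequality of (7) still holds, because $x_{n+1}\in Q_n$. So $d_n$ is nondecreasing, and (9) is necessary.

Assume (9). As in (a), $\{x_n\}$ is bounded and $D(x_{n+1},x_n)\to0$. Fix $\sigma\in(\mu,1)$. By Lemma 3, the indices at which (4) holds have bounded gaps. Since $x_{n+1}\approx x_n$, every weak cluster point $p$ of $\{x_n\}$ is a weak limit along such indices. Parts (b) and (c) apply along these indices and give $p\in Sol$. By (9), $D(p,x_0)\le D(x^*,x_0)$, so $p=x^*$. Hence $x_n\rightharpoonup x^*$, and (1) and (9) give
$$D(x_n,x^*)\le\langle\nabla f(x_0)-\nabla f(x^*),x_n-x^*\rangle\to0 .$$
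Thus $x_n\to x^*$.

It remains to treat $y_n^i$ and $z_n^i$, including at indices where (4) fails. Drop the indices and let $0<t\le1$.

For $m=x^*+t(y-x^*)\in C$, use (3) and convexity, and then A2 together with $g(m,x^*)\le0$:
$$\begin{aligned}tD(y,x)&\le D(x^*,x)+\lambda[g(x,x^*)-g(x,m)]\\&\le D(x^*,x)+c\bar\lambda[D(m,x)+D(x^*,m)].\end{aligned} \tag{10}$$
For $m=y+t(z-y)\in H$, use (3) for the second program with A3 and convexity, and then A2 and (3) for the first program:
$$\begin{aligned}tD(z,x)&\le D(y,x)-\lambda g(y,m)\\&\le D(m,x)+c\bar\lambda[D(y,x)+D(m,y)].\end{aligned} \tag{11}$$

We apply the following argument first to $(b_n,v_n)=(x^*,y_n)$ using (10), and then to $(b_n,v_n)=(y_n,z_n)$ using (11). Each time, $b_n\to x^*$ is already known.

Suppose $\|v_n-x^*\|\ge2\varepsilon>0$ along a subsequence. By (2), there is $\kappa>0$ with $D(v_n,x_n)\ge\kappa\|v_n-b_n\|$ for large $n$ in this subsequence. Given $0<\delta<\varepsilon$, take $t=\delta/\|v_n-b_n\|$. For large $n$, the points $x_n$, $b_n$ and $m$ lie within $2\delta$ of $x^*$. Hence (10) or (11) gives
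$$\kappa\delta\le(1+2c\bar\lambda)\sup\{D(q,q'):\|q-x^*\|\le2\delta,\ \|q'-x^*\|\le2\delta\}.$$
The right side is $o(\delta)$ by F1, a contradiction for small $\delta$. So $v_n\to x^*$. □

## 4. Examples

In both examples, $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$ and $N=M=1$. Neither depends on the readings in (i) and (ii).

**Example 1 (the original method can converge to the wrong point).** Let $E=C=\mathbb R$, let $T$ be the identity, and let $g(x,y)=A(x)(y-x)$, where
$$A(x)=\begin{cases}0,&x\le0,\\ x,&0\le x\le1,\\ 1/x,&x\ge1.\end{cases}$$
The function $A$ is $1$-Lipschitz, vanishes on $(-\infty,0]$ and is positive elsewhere. Hence A1–A5 hold with $c=1$, and $Sol=(-\infty,0]$.

Take $x_0=4$ and $\bar\lambda=12$. The original method gives
$$y_0=1,\qquad z_0=u_0=-8,\qquad C_0=(-\infty,-2],\qquad x_1=-2.$$
Since $A(-2)=0$, we get $x_n=-2$ for all $n\ge1$, whatever the later stepsizes are. But $\mathrm{Proj}^f_{Sol}(4)=0$. This contradicts Lemma 9, Lemma 11 and Theorem 1 of [6]. The safeguard rejects this first step, since $\lambda_0\Delta_0=81>45=S_0$.

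**Example 2 (norm continuity cannot replace A4).** We prescribe a sequence $\{x_n\}$ and then build a problem that generates it. The path through quarter circles is borrowed from Hundal's construction [20].

*The sequence.* Let $e,e_1,e_2,\dots$ be an orthonormal basis of $E=\ell^2$. Obtain unit vectors $\xi_1=e_1,\xi_2,\dots$ by traversing the quarter circle from $e_k$ to $e_{k+1}$ in $20k^2$ equal steps, for $k=1,2,\dots$ Then $\xi_n\rightharpoonup0$. The numbers $\eta_n=1-\langle\xi_n,\xi_{n+1}\rangle$ lie in $(0,1/100)$ and are summable. Put $t_1=r_1=1$ and
$$r_{n+1}=(1-8\eta_n)r_n,\qquad t_{n+1}=t_n+\frac{r_n^2(9\eta_n-8\eta_n^2)}{t_n}.$$
Let $x_0=0$, $x_n=t_ne+r_n\xi_n$ for $n\ge1$, and $h_n=x_{n+1}-x_n$. Direct calculation gives $h_n\perp x_n$ and, for $n\ge1$,
$$2\|h_n\|^2\le2r_n^2(2\eta_n+129\eta_n^2)<8\eta_nr_n^2\le t_n\langle e,h_n\rangle. \tag{12}$$
Also, $t_n$ increases strictly to a finite limit $\tau$, and $r_n$ decreases to a positive limit. So $x_n\rightharpoonup\tau e$, and $\{x_n\}$ has no norm cluster point.

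*The problem.* Put
$$a=2e+4e_1,\qquad s=(\tau+12)e,\qquad K=[\tau e,s],\qquad C=\{v:\langle a,v\rangle\le\langle a,s\rangle\}.$$
With $\varepsilon_0=1$ and $\varepsilon_n\in(0,1]$, set
$$z_n=x_n+\varepsilon_na\in C,\qquad z_n'=x_n+4h_n-\varepsilon_na,\qquad P_n=\{x_n,z_n\}.$$
Choose $\varepsilon_n\to0$ so small that, for all $n\ge0$,
$$\|z_n'-q\|<\|z_n-q\|\quad(q\in K),\qquad \operatorname{dist}(P_n,P_m)\ge\varepsilon_n\quad(m\ne n).$$
The first condition holds for $n=0$ because $z_0=a$ and $z_0'=2e$. For $n\ge1$ it can be met because $K$ is compact and, by (12),
$$\|x_n+4h_n-q\|^2-\|x_n-q\|^2=8\big(2\|h_n\|^2-\langle q,h_n\rangle\big)<0\qquad(q\in K).$$
The second can be met because the points $x_n$, $n\geq1$, are distinct, have no norm cluster point, and lie at distance at least $\sqrt2$ from $P_0=\{0,a\}$.

The function $\psi(x)=\inf_n\{\varepsilon_n+\operatorname{dist}(x,P_n)\}$ is $1$-Lipschitz and equals $\varepsilon_n$ on $P_n$. It is positive, since a zero would be a norm cluster point of $\{x_n\}$. Hence
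$$g(x,y)=\psi(x)\langle a,x-y\rangle$$
is norm continuous and satisfies A1, A2 with $c=\|a\|$, A3 and A5. The set $EP(g)$ is the boundary of $C$.

Define $Tz_n=z_n'$, and let $T$ be the metric projection onto $K$ at all other points. Then $F(T)=K$, and $T$ does not increase the distance to any point of $K$. Suppose $v_k\rightharpoonup q$ and $Tv_k\approx v_k$. Along a subsequence, either $\operatorname{dist}(v_k,K)\to0$, or $v_k=z_{n_k}$ with $n_k\to\infty$ and so $q=\tau e$. In both cases $q\in K$. Thus $T$ is Bregman relatively nonexpansive, and $Sol=\{s\}$.

*The run.* Take $\bar\lambda=1$ and $\alpha_n=\frac12$. At $x_n$, both programs of Step 1 return $z_n$. Hence $\Delta_n=0$, the test (4) holds, and the stepsize stays equal to $1$. Then $u_n=x_n+2h_n$, so
$$C_n=\{v:\langle v-x_{n+1},h_n\rangle\ge0\},\qquad Q_n=\{v:\langle v-x_{n+1},x_n\rangle\ge0\}.$$
Both sets contain $x_{n+1}$. Adding the two inequalities gives $\langle v-x_{n+1},x_{n+1}\rangle\ge0$ on $C_n\cap Q_n$, so the projection of $x_0=0$ is $x_{n+1}$. With or without the safeguard, the method therefore generates $\{x_n\}$, whose weak limit $\tau e$ is not a solution.

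## 5. Conclusions

Theorem 1 of [6] is false as printed. Its full conclusion holds under the assumptions of Theorem 1 above, which include weak upper semicontinuity of the bifunctions, once each stepsize is tested before use. The proof reduces to the three inequalities (5)–(7), and the method still needs no Lipschitz-like constant. The examples show that neither correction can simply be dropped. Under the same assumptions, condition (9) identifies exactly the infinite runs of the original method for which the conclusion is true.
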